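\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\cvar}{\mathrm{CVaR}_\alpha}
\newcommand{\DR}{\mathrm{DR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\title{Lower Bounds for Off-Policy Risk Assessment\\ without Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy risk assessment estimates the distribution function (CDF) of a policy's return from trajectories logged by another policy. Huang, Leqi, Lipton and Azizzadenesheli (2022) gave a variance lower bound for unbiased estimators of this CDF, attained by their doubly robust estimator when its model is exact. Their proof inverts a constrained Fisher information matrix, and the other established route to such bounds goes through efficient influence functions. In this paper, we prove the bound by changing one transition kernel and applying the law of total variance. The argument uses no derivative, score or information inequality, and it allows arbitrary reward distributions. We also give a short proof of their minimax bound for CDF estimation and correct the dependence on the risk level in their bound for conditional value-at-risk.
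\end{abstract}

\section{Introduction}

An estimate of the CDF of a policy's return provides estimates of its mean, its variance and its conditional value-at-risk (CVaR) all at once. For Markov decision processes (MDPs), \citet{huang2022} constructed a doubly robust (DR) off-policy estimator of this CDF. Their central result, Theorem~6.1, is a Cram\'er--Rao bound. It shows that no unbiased estimator has smaller variance than the DR estimator with an exact model.

Their proof forms the Fisher information matrix of all transition probabilities, restricts it to the null space of the normalization constraints, diagonalizes and inverts it, and contracts the inverse with the Jacobian of the CDF. The result is a plain sum of conditional variances, one for each time step.

We obtain that sum directly. As a trajectory is revealed, the conditional mean of an estimator moves at each action and at each response of the environment. \emph{Unbiasedness determines the moves of the second kind.} If one of them differed from the importance-weighted move of the target, the environment could bias the estimator by favoring that response. The lower bound is the variance that these forced moves contribute.

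The paper contains the following:
\begin{enumerate}
\item A proof of the variance lower bound by this argument, under a weaker unbiasedness hypothesis and for arbitrary reward distributions (\S~\ref{sec:cr}).
\item The extension to $n$ trajectories, and a verification that the DR estimator attains the bound (\S~\ref{sec:attain}).
\item One two-point argument for the remaining two theorems of \citet{huang2022}, the minimax bounds for the CDF and for CVaR. The second is false as printed, and we prove a corrected form (\S~\ref{sec:minimax}).
\end{enumerate}
The proofs use only elementary probability and rely on none of the works cited.

\section{Related Work}

The matrix calculation comes from \citet{jiang2016}, who bounded the variance of unbiased estimators of the expected return in tree and acyclic MDPs. \citet{huangjiang2020} obtained an analogous bound for policy gradients. \citet{huang2022} reach the CDF by adding the accumulated reward to the state.

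Semiparametric theory gives a second route. \citet{kallus2020} derive the efficient influence function of the expected return for both Markov and history-dependent processes; see also the review of \citet{uehara2022}. Taking the indicator of $\{\text{return}\le t\}$ as a terminal reward gives the quantity studied here. On this route one computes the scores of parametric submodels, differentiates the target along them, represents the derivative by an element of the tangent space, and applies an information inequality. Our proof of Theorem~\ref{thm:cr} takes none of these steps.

The idea that unbiasedness over a rich class nearly determines an estimator is not ours. It underlies the survey sampling bound of \citet{godambe1965}, and it has an asymptotic counterpart in the augmented weighting estimators of \citet{robins1994}. The closest precedent is \citet{zinkevich2006}. They describe all unbiased estimators of an agent's expected utility when some of the dynamics are known and the rest are arbitrary, and they identify the one of least variance. Here the behavior policy plays the part of their known dynamics. Our contribution is a direct proof of the off-policy bound from this idea. The bound itself is not new.

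The passage from one trajectory to $n$ uses the projection of \citet{hajek1968}. For the minimax bounds we use Le Cam's two-point method with rewards shifted in proportion to the importance weight, a standard choice in bandit problems \citep{li2015,wang2017,ma2021}. Our only simplification there is to write the shift down, where \citet{huang2022} find it by convex duality.

\section{Preliminaries}

\subsection{Problem Setting}

States and actions range over finite sets, and rewards lie in $[0,D]$. As in the theorem we reprove, there is no discounting. A trajectory is $\tau=(S_1,A_1,R_1,\dots,S_H,A_H,R_H,S_{H+1})$. The reward accumulated before step $h$ is $G_h=\sum_{k<h}R_k$, and the return is $Z=G_{H+1}$. For $1\le h\le H$, define the \emph{history} and the \emph{response}
\[
X_h=(S_1,A_1,R_1,\dots,S_h,A_h),\qquad Y_h=(R_h,S_{h+1}),
\]
and let $X_0$ be empty and $Y_0=S_1$. An \emph{environment} $\M=(P_0,\dots,P_H)$ lists the conditional laws $P_h(\cdot\mid x)$ of $Y_h$ given $X_h=x$. Every MDP is an environment.

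The target policy $\pi$ and the behavior policy $\beta$ are known, and $\beta(a|s)>0$ whenever $\pi(a|s)>0$. They induce trajectory laws $\Prob_\pi$ and $\Prob_\beta$. Unmarked expectations $\E$ and variances $\Var$ refer to $\Prob_\beta$. Put $w(a,s)=\pi(a|s)/\beta(a|s)$ and $w_h=\prod_{k\le h}w(A_k,S_k)$, with $w_0=1$. The quantity to be estimated is $F(t)=\Prob_\pi(Z\le t)$.

\subsection{Conditional CDFs}

Fix $t$. Starting from $V_{H+1}=\one\{Z\le t\}$, define backwards in time
\begin{equation}\label{eq:bellman}
Q_h(X_h)=\int V_{h+1}(X_h,y)\,P_h(dy\mid X_h),\qquad
V_h(X_{h-1},Y_{h-1})=\sum_a\pi(a|S_h)\,Q_h(X_{h-1},Y_{h-1},a).
\end{equation}
These are the conditional probabilities of $\{Z\le t\}$ under $\pi$, and $Q_0=F(t)$. In an MDP, $V_h=F_{S_h}(t-G_h)$, where $F_s$ is the CDF of the remaining return from state $s$. Since $w_h$ is the likelihood ratio of $(X_h,Y_h)$ under the two policies,
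\begin{equation}\label{eq:is}
F(t)=\E[w_hV_{h+1}],\qquad 0\le h\le H.
\end{equation}

\subsection{Unbiased Estimators}

\begin{definition}[Unbiasedness at an Environment]\label{def:unbiased}
A \emph{one-step change} of $\M$ replaces a single kernel $P_h$ by a kernel $P_h'$ with $P_h'(\cdot\mid x)\ll P_h(\cdot\mid x)$ for all $x$. An estimator is \emph{unbiased at $\M$} if, in $\M$ and in each one-step change of $\M$, it is integrable and its mean is that environment's value of $F(t)$.
\end{definition}

\citet{huang2022} work with \emph{unique directed acyclic graphs} (UDAGs). These are layered MDPs with a uniqueness condition on the rewards, which their proof uses to identify the augmented state $(S_h,G_h)$ with the history leading to it. Their unknown parameter is an unrestricted transition kernel between augmented states. A one-step change of a UDAG creates no new trajectories, so it is another value of that parameter. Hence an estimator that is unbiased in their setting satisfies Definition~\ref{def:unbiased}. Appendix~\ref{app:compare} also treats the case where the identification fails.

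\section{Unbiased CDF Estimation}\label{sec:unbiased}

\subsection{Variance Lower Bound}\label{sec:cr}

Like the original, the main theorem is stated for one trajectory.

\begin{theorem}\label{thm:cr}
For every environment $\M$, every $t$, and every estimator $T(\tau)$ that is unbiased at $\M$,
\[
\Var[T]\ \ge\ \sigma^2(t):=\sum_{h=0}^{H}\E\Big[w_h^2\,\Var[V_{h+1}\mid X_h]\Big].
\]
In particular, for a UDAG,
\begin{equation}\label{eq:udag}
\Var[T]\ \ge\ \sum_{h=1}^{H+1}\E\bigg[w_{h-1}^2\,\Var\Big[F_{S_h}\Big(t-\sum_{k<h}R_k\Big)\Bigm| X_{h-1}\Big]\bigg].
\end{equation}
\end{theorem}

Inequality~\eqref{eq:udag} is Theorem~6.1 of \citet{huang2022} with an index slip repaired (Appendix~\ref{app:compare}).

Their matrix calculation treats rewards that take finitely many values. In that case our whole proof is as follows. Take a history $x$ and a response $y$ at step $h$ with $\Prob_\beta(x,y)>0$, and change the environment so that $x$ is always followed by $y$. Then
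\begin{align*}
\E[T]&\quad\text{changes by}\quad \Prob_\beta(x)\,\big(\E[T\mid x,y]-\E[T\mid x]\big),\\
F(t)&\quad\text{changes by}\quad \Prob_\pi(x)\,\big(V_{h+1}(x,y)-Q_h(x)\big).
\end{align*}
Unbiasedness makes the two changes equal. Dividing by $\Prob_\beta(x)$ gives
\begin{equation}\label{eq:forced}
\E[T\mid X_h,Y_h]-\E[T\mid X_h]\;=\;w_h\,(V_{h+1}-Q_h).
\end{equation}
The left sides, for $h=0,\dots,H$, are among the orthogonal martingale increments that add up to $T-\E[T]$. So their second moments sum to at most $\Var[T]$, which is the theorem.

For general rewards, we force the response into a set instead of onto a point. Appendix~\ref{app:cr} gives that proof, which is about as short.

\subsection{Several Trajectories and the Doubly Robust Estimator}\label{sec:attain}

The bound scales with the sample size in the usual way, even for estimators that are not averages.

\begin{corollary}\label{cor:n}
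If $T(\tau^1,\dots,\tau^n)$ is computed from $n$ independent trajectories and is unbiased at $\M$, then $\Var[T]\ge\sigma^2(t)/n$.
\end{corollary}

In our notation, the DR estimator of \citet{huang2022} with an exact model is the sample average $\wh F_\DR(t)$ of the statistic $U_1$ defined by
\begin{equation}\label{eq:dr}
U_{H+1}=\one\{Z\le t\},\qquad U_h=V_h+w(A_h,S_h)\,(U_{h+1}-Q_h).
\end{equation}
The functions $V_h$ and $Q_h$ are computed once from $\M$ and then held fixed.

\begin{proposition}\label{prop:dr}
The estimator $\wh F_\DR(t)$ is unbiased in every environment, and its variance in $\M$ is $\sigma^2(t)/n$.
\end{proposition}

The reason is that $U_1-F(t)$ is the sum of the forced increments~\eqref{eq:forced}. Its increments at the actions, which the lower bound discards, are all zero.

\section{Minimax CDF and Risk Estimation}\label{sec:minimax}

We turn to estimators that may be biased. Fix the policies, the initial law and the state transitions. Let $m=\E[w_H^2]$, and let $W$ be the largest value of the trajectory weight $w_H$. The proofs of \citet{huang2022} write $w_{max}$ for $W$ and regard each state--action path as the arm of a bandit. We use the same class of problems: the return is paid at the last step, and its law on $[0,D]$ may depend on the path. In an MDP whose state records the path, these are ordinary Markov rewards. Recall that
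\[
\cvar(F)=\int_0^D\min\Big\{\frac{1-F(t)}{1-\alpha},\,1\Big\}\,dt .
\]

\begin{theorem}\label{thm:minimax}
For all $n\ge1$ and $\alpha\in[0,1)$, with suprema over this class,
\begin{align}
\inf_{\wh F}\sup\ \E\,\|\wh F-F\|_\infty&\ \ge\ \frac1{16}\min\Big\{\sqrt{\frac mn},\ \frac mW\Big\},\label{eq:mmcdf}\\
\inf_{\wh\rho}\sup\ \E\,|\wh\rho-\cvar(F)|&\ \ge\ \frac D{16}\min\Big\{\sqrt{\frac m{(1-\alpha)n}},\ \frac mW\Big\}.\label{eq:mmcvar}
\end{align}
\end{theorem}

Take $c=1/256$. If $n\ge cW^2/m$, then $m/W\ge\sqrt{cm/n}$, so the right side of~\eqref{eq:mmcdf} is at least $c\sqrt{m/n}$. This is Theorem~4.1 of \citet{huang2022}.

Their Theorem~7.1 asserts the lower bound $\frac{cD}{1-\alpha}\sqrt{m/n}$ for CVaR. Inequality~\eqref{eq:mmcvar} gives this with a constant that depends on $\alpha$. No universal constant is possible, because the factor $(1-\alpha)^{-1/2}$ is already sharp on-policy, where $m=W=1$.

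\begin{proposition}\label{prop:cvar}
If $\pi=\beta$ and $Z\in[0,D]$, the empirical CDF $\wh F$ of $n$ returns satisfies
\[
\E\,|\cvar(\wh F)-\cvar(F)|\le \frac{D}{\sqrt{(1-\alpha)n}} .
\]
\end{proposition}

\section{Discussion}

The bias of a one-trajectory estimator is affine in each transition kernel, so a finite change of one kernel reveals as much as a derivative would. This is why the variance bound needs no Fisher information. The proof of Theorem~\ref{thm:cr} uses nothing about $\one\{Z\le t\}$ except that it is a bounded function of the trajectory. It therefore applies to discounted returns, and to the expected return, where it recovers the bound of \citet{jiang2016} for tree MDPs. Like the theorem it reproves, it concerns unbiased estimators. Sharp asymptotic bounds for all regular estimators remain the province of semiparametric theory.

\appendix

\section{Proofs for Unbiased CDF Estimation (Section~\ref{sec:unbiased})}

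\subsection{Variance Lower Bound (Proof of Theorem~\ref{thm:cr})}\label{app:cr}

\begin{proof}
We may assume $\Var[T]<\infty$. Fix $h$ and put
\[
u(X_h,Y_h)=\E[T\mid X_h,Y_h]-w_hV_{h+1},\qquad \bar u(X_h)=\E[u\mid X_h].
\]
By~\eqref{eq:is}, the bias of $T$ is $\E[u]$, so $\E[\bar u]=0$. The function $u$ is computed from the kernels after step $h$, and the law of $X_h$ from those before it. Neither is affected by a change of $P_h$.

Condition each $P_h(\cdot\mid x)$ on the set $\{y:u(x,y)\ge\bar u(x)\}$, which has positive probability. (On the null set of $x$ where $\bar u$ is undefined, keep the kernel.) This is a one-step change, so the new bias is also zero:
\[
0=\E\bigg[\bar u+\frac{\E[(u-\bar u)^+\mid X_h]}{\Prob_\beta(u\ge\bar u\mid X_h)}\bigg]\ \ge\ \E\big[(u-\bar u)^+\big],
\]
with all expectations taken in $\M$. Since $u-\bar u$ has mean zero, $u=\bar u$ almost surely. As $\bar u=\E[T\mid X_h]-w_hQ_h$, this is identity~\eqref{eq:forced}.

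Now reveal $Y_0,A_1,Y_1,\dots,A_H,Y_H$ one at a time. By the law of total variance, $\Var[T]$ is the sum of the second moments of the successive changes in the conditional mean of $T$. By~\eqref{eq:forced}, the change at $Y_h$ has second moment $\E\big[w_h^2\,\Var[V_{h+1}\mid X_h]\big]$. Dropping the changes at the actions gives $\Var[T]\ge\sigma^2(t)$.
\end{proof}

\subsection{Several Trajectories (Proof of Corollary~\ref{cor:n})}

\begin{proof}
Assume $\Var[T]<\infty$. Let $\theta=F(t)$ and $f_i(\tau)=\E[T\mid\tau^i=\tau]-\theta$, both computed in $\M$. Take a one-step change $P_h'$, with trajectory law $\Prob_\beta'$ and target value $\theta'$. The kernel $(1-\epsilon)P_h+\epsilon P_h'$ is also a one-step change, and it mixes the trajectory laws and the targets in the same proportions. Hence
\[
\int T\,d\big((1-\epsilon)\Prob_\beta+\epsilon\Prob_\beta'\big)^{\otimes n}=\theta+\epsilon(\theta'-\theta),\qquad 0\le\epsilon\le1 .
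\]
The left side is a polynomial in $\epsilon$, whose coefficients are finite because $T$ is integrable at $\epsilon=1/2$. Comparing linear terms gives $\sum_i\int f_i\,d\Prob_\beta'=\theta'-\theta$. So the one-trajectory estimator $\theta+\sum_if_i(\tau)$ is unbiased at $\M$, and Theorem~\ref{thm:cr} yields
\[
\sigma^2(t)\le\E\Big[\Big(\sum_if_i(\tau)\Big)^2\Big]\le n\sum_i\E[f_i^2]\le n\,\Var[T].
\]
The last step holds because the variables $f_i(\tau^i)$ are the projections of $T-\theta$ onto $n$ orthogonal subspaces, namely the centered functions of each $\tau^i$.
\end{proof}

\subsection{Attainment (Proof of Proposition~\ref{prop:dr})}

\begin{proof}
Unrolling~\eqref{eq:dr} and grouping the terms in two ways,
\[
U_1=w_H\one\{Z\le t\}+\sum_{h=1}^H(w_{h-1}V_h-w_hQ_h)
=Q_0+\sum_{h=0}^Hw_h(V_{h+1}-Q_h).
\]
By the second equation of~\eqref{eq:bellman}, each summand in the first form averages to zero over $A_h\sim\beta(\cdot|S_h)$, whichever environment generates the data. Unbiasedness then follows from~\eqref{eq:is} with $h=H$. In $\M$, the summands in the second form are martingale differences by the first equation of~\eqref{eq:bellman}. Thus $\Var[U_1]=\sigma^2(t)$, and averaging divides this by $n$.
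\end{proof}

\subsection{Comparison with the Original Statement}\label{app:compare}

These remarks relate Theorem~\ref{thm:cr} to its source. The proofs above do not depend on them.

\paragraph{Indices.}
The printed theorem has $F_{S_h}(t-\sum_{k\le h}R_k)$, which counts $R_h$ twice, since $F_{S_h}$ already includes it. Read literally, it fails. With $H=1$, one initial state, one action, a fair $\{0,1\}$ reward and $t=1$, it gives the bound $1/16$, while the unbiased estimator $\one\{R_1\le1\}$ has variance zero. Besides using $k<h$, inequality~\eqref{eq:udag} includes the term $h=H+1$ and does not condition on $R_{h-1}$. These two differences can only increase the bound, and both agree with the original matrix calculation. If the initial law is known, so that $P_0$ may not be changed, the same proof gives the bound without its first term.

\paragraph{Local Unbiasedness.}
A Cram\'er--Rao argument needs the bias to vanish only to first order at $\M$. So does ours. The bias of $T(\tau)$ is affine along the segment from $P_h$ to $P_h'$, so if it vanishes to first order at $P_h$, it vanishes at $P_h'$. The proof of Corollary~\ref{cor:n} likewise uses only the constant and linear terms in $\epsilon$.

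\paragraph{Without Uniqueness.}
Suppose that all kernels, including the changed ones, may depend only on $\tilde X_h=(S_h,G_h,A_h)$, and that $\tilde X_h$ need not determine the history. Let $\tilde X_0$ be empty and put $\tilde w_h=\E[w_h\mid\tilde X_h]$. Given $\tilde X_h$, the history $X_h$ is independent of $Y_h$. Therefore $F(t)=\E[\tilde w_hV_{h+1}]$, and the function $\E[T\mid\tilde X_h,Y_h]$ does not involve $P_h$. The first two paragraphs of Appendix~\ref{app:cr} now apply to $\tilde X_h$ and $\tilde w_h$, and give
\[
d_h:=\E[T\mid\tilde X_h,Y_h]-\E[T\mid\tilde X_h]=\tilde w_h(V_{h+1}-Q_h).
\]
The $d_h$ are martingale differences with $\E[Td_h]=\E[d_h^2]$. Expanding $\Var[T-\sum_hd_h]\ge0$ yields
\[
\Var[T]\ge\sum_{h=0}^H\E\Big[\tilde w_h^2\,\Var[V_{h+1}\mid\tilde X_h]\Big].
\]
This is the expression that the matrix calculation reaches before it invokes uniqueness to replace $\tilde w_h$ by $w_h$.

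\paragraph{The Parameter Space.}
Changed kernels must be allowed to depend on the accumulated reward, as they are in the original proof. Take $H=2$, one state per layer, and policies that differ at the first step only. Let the two first actions pay $0$ and $1/4$, let $R_2$ be a fair $\{0,1\}$ reward, and let $t=1/2$. The estimator
\[
w_1\one\{Z\le t\}-(w_1-1)\one\{R_2=0\}
\]
is unbiased in every MDP on the unaugmented states, because there $R_2$ is independent of $A_1$. In the given MDP it equals $\one\{R_2=0\}$, so its variance is $1/4<\E[w_1^2]/4=\sigma^2(t)$.

\section{Proofs for Minimax CDF and Risk Estimation (Section~\ref{sec:minimax})}

\subsection{Minimax Lower Bounds (Proof of Theorem~\ref{thm:minimax})}

\begin{proof}
Let $p=(1-\alpha)/2$ and $\epsilon=\min\{1/W,\ ((1-\alpha)nm)^{-1/2}\}$. Consider two environments with $Z\in\{0,D\}$. Given the path, $Z=D$ has probability $p$ in environment $0$, and probability $p(1+\epsilon w_H)\le1-\alpha$ in environment $1$.

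The mean of $w_H$ under $\pi$ is $m$. So $\Prob_\pi(Z=D)$ equals $p$ and $p(1+\epsilon m)$ respectively, and both are at most $1-\alpha$. The two values of $\cvar$ therefore differ by $D\epsilon m/2$. When $\alpha=0$, the two values of $F(0)$ differ by $\epsilon m/2$.

Let $L$ be the likelihood ratio of the $n$ trajectories in environment $1$ against environment $0$. Since $p/(1-p)\le1-\alpha$,
\[
\E_0[L^2]=\Big(1+\frac{p\,\epsilon^2m}{1-p}\Big)^n\le\Big(1+\frac1n\Big)^n\le e .
\]
Suppose a parameter takes the values $\theta_0,\theta_1$ in the two environments. Using $\min\{1,L\}\ge L-L^2/4$, every estimator $\wh\theta$ satisfies
\[
\E_0|\wh\theta-\theta_0|+\E_1|\wh\theta-\theta_1|
\ \ge\ |\theta_1-\theta_0|\;\E_0\min\{1,L\}
\ \ge\ \Big(1-\frac e4\Big)|\theta_1-\theta_0| .
\]
As $1-e/4>1/4$, one of the two errors is at least $|\theta_1-\theta_0|/8$. Taking $\theta=\cvar(F)$ proves~\eqref{eq:mmcvar}. Taking $\alpha=0$ and $\theta=F(0)$ proves~\eqref{eq:mmcdf}.
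\end{proof}

\subsection{On-Policy CVaR Error (Proof of Proposition~\ref{prop:cvar})}

\begin{proof}
Fix $t$, and write $a=1-\alpha$, $s=1-F(t)$ and $\wh s=1-\wh F(t)$. We claim that
\[
\big|\min\{\wh s/a,1\}-\min\{s/a,1\}\big|\le\frac{|\wh s-s|}{\max\{a,s\}} .
\]
For $s\le a$, this holds because $x\mapsto\min\{x/a,1\}$ is $(1/a)$-Lipschitz. For $s>a$, the left side is $(1-\wh s/a)^+\le(1-\wh s/s)^+$, which gives the claim. Since $\E|\wh s-s|\le\sqrt{s/n}$, the right side has mean at most $1/\sqrt{an}$. Integrating over $t\in[0,D]$ completes the proof.
\end{proof}

\end{document}
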